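# One Hidden Layer Already Forces the Full Price of Certified Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifying the robustness of a given neural network is hard, so certified defenses replace the network with a model that is easier to verify. Randomized smoothing does this for any classifier on $d$ inputs, but it shrinks the radius of robustness by a factor of about $\sqrt d$. Can a defense do better when the network is shallow and its weights are known? We show that, under the dense-versus-random conjecture for hypergraphs, the answer is no even for one hidden layer. First, for every $\delta>0$ we construct ReLU networks with one hidden layer of polynomial width that are robust to $\ell_\infty$ perturbations of size $d^{-\delta}$. Given their weights, no efficient defense of any architecture beats a constant classifier at certified radius $d^{-1/2+\delta}$. This determines the optimal exponent, and it does so for every $\ell_p$ norm with $p\ge2$. Second, we show that unlimited data and training time do not remove a polynomial gap. For every $K$ there is a fixed task that a network with one hidden layer solves at radius $\epsilon$, and on which no certifier of polynomial size beats chance at radius $\epsilon^K$.

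## 1 Introduction

A certified defense returns a prediction together with a guarantee that no small perturbation changes it. Raghunathan, Steinhardt and Liang (2018) gave one of the first such defenses, a semidefinite certificate for networks with one hidden layer. Their certificate was loose on an adversarially trained network that appeared to be robust. It became useful once they trained a different network against it. They concluded that one may be able to *learn* verifiable models, even though arbitrary models are hard to verify. Most later defenses follow this principle.

How much robustness must such a replacement give up? For linear classifiers the answer is none. For arbitrary classifiers, randomized smoothing loses a factor $O(\sqrt{d\log d})$ in the radius (Lecuyer et al., 2019; Cohen et al., 2019). Networks with one hidden layer are the first case in between, and there is good reason to expect them to be easier than the general case. Their score is a sum of functions of single linear forms. A semidefinite program approximates their largest gradient over all activation patterns to within a constant factor (Wang et al., 2022b). Smoothing uses none of this structure.

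Hardness of verification does not settle the question, because the defense is free to change the decision boundary. Lower bounds for a particular relaxation, or for smoothing, do not settle it either.

In this paper, we show that one hidden layer already forces the whole loss $d^{1/2-o(1)}$ on every efficient defense (Theorem 1). We also give fixed tasks on which a polynomial loss survives arbitrary retraining (Theorem 2). Both results are conditional on one conjecture from average-case complexity, stated in Section 2.

The proof produces two inputs that are very close to each other. Seen alone, the first looks like a highly robust negative example and the second looks like a highly robust positive example. A useful certifier must accept both, and a sound one cannot. The main difficulty is to achieve this with one hidden layer, which cannot round its input and then run a decoder or a cryptographic check on the result. We overcome it with two levels of planted hypergraphs, which reduce both operations to a polynomial of constant degree in functions of single linear forms.

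**Notation.** We write $[n]=\{1,\dots,n\}$, and $B_\epsilon(x)$ for the $\ell_\infty$ ball of radius $\epsilon$ around $x$. Let $\operatorname{clip}(z)=\min(1,\max(0,z))$. We use $\mathcal H_k(W,q)$ for the random hypergraph that contains each $k$-subset of $W$ independently with probability $q$, and we identify a hypergraph with its edge set. Two sequences of distributions are *indistinguishable*, written $\approx$, if every family of polynomial-size circuits accepts them with probabilities that differ by $o(1)$.

## 2 Setup

**Score-based classifiers.** Inputs lie in $\mathbb R^d$, labels lie in $\{\pm1\}$, and a score function $f$ predicts $\operatorname{sign}f(x)$. A *two-layer network* has one hidden layer:
$$f(x)=v^\top\sigma(Wx+b)+b_0,\qquad \sigma(z)=\max(z,0).$$
It has *polynomial size* if its width and the magnitudes of its parameters are $d^{O(1)}$, and each parameter has $O(\log d)$ bits.

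**Attack model.** We call $f$ *robust at radius $\epsilon$* on $(x,y)$ if $yf(\tilde x)>0$ for all $\tilde x\in B_\epsilon(x)$. The attacker is computationally unbounded.

**Certified defenses.** A *certifier* $\mathcal C$ is a randomized circuit that maps an input to $+1$, $-1$ or "abstain". It is *sound at radius $r$ with failure probability $\alpha$* if there is a classifier $g:\mathbb R^d\to\{\pm1\}$ such that, for every $x$,
$$\Pr\big[\mathcal C(x)\text{ is a label, and }g(\tilde x)\ne\mathcal C(x)\text{ for some }\tilde x\in B_r(x)\big]\le\alpha .$$
The classifier $g$ is arbitrary, and need not be efficiently computable. The *certified accuracy* of $\mathcal C$ on a distribution $\mathcal D$ is $\Pr_{(x,y)\sim\mathcal D}[\mathcal C(x)=y]$.

A *defense* with parameters $(r,\alpha)$ is a randomized polynomial-time algorithm that receives the weights of a network and a training set, and always outputs such a certifier. This covers training against a semidefinite, linear or interval bound, distilling into a Lipschitz architecture, and randomized smoothing.

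We use only one consequence of soundness. If $\|x^--x^+\|_\infty\le r$, then
$$\Pr[\mathcal C(x^-)=-1]+\Pr[\mathcal C(x^+)=+1]\le1+\alpha. \tag{1}$$
Indeed, the first term is at most $\alpha$ if $g(x^+)=+1$, and the second is at most $\alpha$ otherwise.

**Hardness assumption.** Take a random hypergraph with $n$ vertices and about $n^a$ edges, and add about $\lambda^b$ edges on a hidden set of $\lambda\ll\sqrt n$ vertices. The addition is believed to be undetectable when $b<a$.

**Conjecture 1 (dense versus random).** *Fix an integer $k$ and reals $0<\gamma<1/2$ and $1<b<a<k$ with $\gamma(k-b)<k-a$. Let $\lambda=\lceil n^\gamma\rceil$, and let $Z$ be a uniformly random $\lambda$-subset of $[n]$. Then*
$$\mathcal H_k([n],n^{a-k})\ \approx\ \mathcal H_k([n],n^{a-k})\cup\mathcal H_k(Z,\lambda^{b-k}).$$

The condition $b<a$ is the log-density threshold of Bhaskara et al. (2010). Chlamtáč, Dinitz and Makarychev (2017) conjectured hardness for hypergraphs, allowing the planted part to be chosen adversarially. We assume the version with a random planted part, vanishing advantage and nonuniform distinguishers. Dhawan, Mao and Wein (2023) prove that low-degree tests fail in this range, in the variant where vertices join $Z$ independently.

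## 3 Limits on the certified radius

We first recall what is possible for linear classifiers and for general classifiers. We then state our results for two-layer networks.

### 3.1 Linear classifiers

If $f(x)=w^\top x+b_0$, then $f$ is robust at radius $\epsilon$ on $(x,y)$ exactly when $yf(x)>\epsilon\|w\|_1$. This test is a certifier that loses nothing.

### 3.2 General classifiers

The following is the standard guarantee of randomized smoothing.

**Proposition 1.** *For every $\epsilon,\alpha>0$ there is a defense with failure probability $\alpha$ and radius $r=\Omega(\epsilon/\sqrt{d\log d})$ with the following property. Whenever $f$ is robust at radius $\epsilon$ on $(x,y)$, the certifier outputs $y$ with probability at least $1-\alpha$.*

*Proof.* Let $\zeta\sim N(0,s^2I)$ with $s=\epsilon/\sqrt{2\ln(200d)}$, so that $\|\zeta\|_\infty\le\epsilon$ with probability at least $0.99$. Let $g(x)$ be the more likely value of $\operatorname{sign}f(x+\zeta)$. The certifier draws $O(\log(2/\alpha))$ samples and outputs a label if $95\%$ of them agree on it. Except with probability $\alpha$, it accepts a label of probability at least $0.99$ and rejects every label of probability below $0.9$.

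Take $r=s/(2\sqrt d)$. Moving $x$ by $r\sqrt d$ in $\ell_2$ changes the law of $x+\zeta$ by at most $1/4$ in total variation. A label of probability at least $0.9$ therefore remains the value of $g$ throughout $B_r(x)$. ∎

### 3.3 Two-layer neural networks

Our main result is that the exponent in Proposition 1 cannot be improved for two-layer networks.

**Theorem 1.** *Assume Conjecture 1, and fix $\delta>0$ and $C\ge0$. For infinitely many $d$, one can sample in polynomial time a two-layer network $f$ of polynomial size and a data distribution $\mathcal D$ with the following properties.*

1. *With probability $1-o(1)$, every $(x,y)$ in the support of $\mathcal D$ has $x\in[-1,1]^d$ and*
$$yf(\tilde x)\ge1\quad\text{whenever }\|\tilde x-x\|_2\le d^{1/2-\delta}.$$
*In particular, $f$ has robust accuracy $1$ at $\ell_\infty$ radius $d^{-\delta}$.*
2. *Every defense with radius $d^{-1/2+\delta}$ and failure probability $\alpha$, given the weights of $f$ and $d^C$ examples from $\mathcal D$, has expected certified accuracy at most $\frac{1+\alpha}2+o(1)$.*

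The labels are uniformly random, so a constant classifier has expected certified accuracy $1/2$ at every radius.

For $p\ge2$, the normalized norm $d^{-1/p}\|\cdot\|_p$ lies between $d^{-1/2}\|\cdot\|_2$ and $\|\cdot\|_\infty$. Theorem 1 and the proof of Proposition 1 therefore hold with the same radii in that norm. The optimal exponent is $1/2$ for all $p\in[2,\infty]$.

In Theorem 1 the number of examples is fixed before the network is chosen. The next result places no restriction on how the certifier is obtained.

**Theorem 2.** *Assume Conjecture 1, and fix $K\ge1$. For infinitely many $d$ there are an explicit two-layer network $f$ of polynomial size, an efficiently samplable distribution $\mathcal D$ with uniform labels, and a radius $\epsilon=d^{-\Theta(1)}$ with the following properties.*

1. *With probability $1-o(1)$ over $(x,y)\sim\mathcal D$, we have $x\in[-1,1]^d$ and $f$ is robust at radius $\epsilon$ on $(x,y)$.*
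2. *Every family of polynomial-size certifiers that is sound at radius $\epsilon^K$ with failure probability $\alpha$ has certified accuracy at most $\frac{1+\alpha}2+o(1)$.*

Both theorems come from one construction. An *instance* $I$ defines a score function $F_I$. In Section 4 we give distributions $\mathcal N_{-1}$ and $\mathcal N_{+1}$ on pairs $(I,X)$ such that, under $\mathcal N_y$, the score has sign $y$ on a large ball around $X$. In Section 5 we give a random triple $(I,X^-,X^+)$ with
$$(I,X^-)\approx\mathcal N_{-1},\qquad X^+-X^-\text{ very sparse},\qquad(I,X^+)\approx\mathcal N_{+1}.$$
A Hadamard rotation turns the sparse difference into one that is small in $\ell_\infty$, and (1) then bounds the certified accuracy (Section 6).

## 4 Constructing the robust score

The input consists of $N$ blocks, each holding a *key*. The instance consists of *locks*, one for each $k$-set $S$ of blocks and each block $i\in S$. For the sets $S$ in a random hypergraph $G$, key $i$ opens lock $(S,i)$. No key opens any other lock.

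The score counts the sets that have at least one open lock and subtracts a threshold. To remove an edge of $G$ from the count, an attacker must corrupt all $k$ of its blocks. Small sets of blocks contain few edges, so the count is stable.

### 4.1 Parameters

Let $\lambda\to\infty$ through powers of $4$. For fixed integers $t\ge3$ and $b\ge2$, the *parameters of type $(t,b)$* are
$$k=t(b+1),\qquad q=\lambda^{t(b+1-k)},\qquad\rho=\lambda^{b-k}.$$
Conjecture 1 applies with $n=\lambda^t$, $\gamma=1/t$ and $a=b+1$, since $\gamma(k-b)<b+1\le k-a$. Here $q$ is the background edge probability and $\rho$ is the planted one.

**Lemma 1.** *Take parameters of type $(t,b)$, and let $n=\lambda^t$ and $\tilde q\le q$. With probability at least $1-e^{-n}$, every set of at most $\lambda^{t-1}$ vertices contains fewer than $n$ edges of $\mathcal H_k([n],\tilde q)$.*

*Proof.* Such a set contains at most $q\lambda^{(t-1)k}=1$ edge in expectation. It therefore contains $n$ or more edges with probability at most $1/n!$. A union bound gives $2^n/n!\le e^{-n}$ for large $n$. ∎

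Now fix $t\ge3$. We use two types.

- The *outer* parameters $k,q,\rho$ have type $(t,t+1)$. The vertex set is $[N]$, where $N=\lambda^t$.
- The *inner* parameters $k',q',\rho'$ have type $(5,b')$, where $b'=3tk+6$. The vertex set is $V=[\lambda^4]\times[\lambda]$.

We also set
$$J=N^k,\qquad \mu=\frac{\rho'}J\binom\lambda{k'}=\Theta(J^2\lambda^6),\qquad M=\Big\lfloor\frac\rho3\binom\lambda k\Big\rfloor=\Theta(\lambda N),\qquad d_0=N\lambda^4 .$$
Constants may depend on $t$, and all sizes are polynomial in $\lambda$. Let $U$ be the normalized Sylvester–Hadamard matrix of order $d_0$. It is symmetric and orthogonal, with entries $\pm d_0^{-1/2}$.

### 4.2 Keys and locks

A *key* is a vector $Y\in\{-\lambda,\dots,\lambda\}^{\lambda^4}$ with exactly $\lambda$ nonzero entries. It names the vertex set
$$Z(Y)=\{(j,|Y_j|):Y_j\ne0\}\subset V .$$
A *blank lock* is a sample from $\mathcal H_{k'}(V,q'/J)$. To *plant* $Y$ in a lock is to add a fresh sample from $\mathcal H_{k'}(Z(Y),\rho'/J)$. This sample has $\mu$ edges in expectation.

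For $y\in\{\pm1\}$, the distribution $\mathcal N_y$ is generated as follows.

1. Draw $G\sim\mathcal H_k([N],q)$.
2. Draw independent uniform keys $X_1,\dots,X_N$, and let $X\in\mathbb R^{d_0}$ be their concatenation.
3. For each $k$-set $S\subset[N]$ and each $i\in S$, draw an independent blank lock $A_{S,i}$. If $S\in G$, plant $X_i$ in it.
4. Draw $u$ uniformly from $\{M,\dots,2M\}$, and set $\theta=|G|-yu$.
5. Output $(I,X)$, where $I$ consists of the locks and $\theta$.

### 4.3 The score

For an arbitrary $\tilde Y\in\mathbb R^{\lambda^4}$, give each vertex $(j,c)\in V$ the weight
$$\xi_{(j,c)}(\tilde Y)=\operatorname{clip}\Big(2-4\big||\tilde Y_j|-c\big|\Big).$$
These weights have two properties.

- For each $j$, at most one $c$ has nonzero weight. Thus at most $\lambda^4$ vertices have nonzero weight, *whatever $\tilde Y$ is*.
- If $\|\tilde Y-Y\|_\infty\le1/4$ for a key $Y$, then $\xi(\tilde Y)$ is the indicator of $Z(Y)$.

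For $\tilde X\in\mathbb R^{d_0}$ with blocks $\tilde X_i$, define
$$L_{S,i}(\tilde X)=\frac1\mu\sum_{e\in A_{S,i}}\prod_{v\in e}\xi_v(\tilde X_i),\qquad 
F_I(\tilde X)=\sum_{|S|=k}\Big[1-\prod_{i\in S}\big(1-L_{S,i}(\tilde X)\big)\Big]-\theta. \tag{2}$$
The first property of the weights will keep $L_{S,i}$ bounded on a block that the attacker controls completely. This is what lets us avoid a second layer of clipping.

**Lemma 2.** *With probability $1-e^{-\Omega(\lambda)}$ over $(I,X)\sim\mathcal N_y$, we have $\|UX\|_\infty\le1$ and*
$$yF_I(\tilde X)\ge2\quad\text{whenever }\|\tilde X-X\|_2^2\le\frac N{16\lambda}.$$

*Proof.* Given the absolute values of the entries of $X$, the signs of the nonzero entries are independent and uniform. Also $\|X\|_2^2\le N\lambda^3=d_0/\lambda$. By Hoeffding's inequality, $\|UX\|_\infty>1$ has probability at most $2d_0e^{-\lambda/2}$.

The following three events hold together with probability $1-e^{-\Omega(\lambda)}$.

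- (a) Every set of at most $N/\lambda$ blocks contains fewer than $N$ edges of $G$.
- (b) In the blank part of every lock, every set of at most $\lambda^4$ vertices contains fewer than $\lambda^5$ edges.
- (c) Every planted part has between $\mu(1-\frac1{2J})$ and $\mu(1+\frac1{2J})$ edges.

Events (a) and (b) follow from Lemma 1. For (c), the Chernoff bound gives failure probability $2e^{-\mu/(12J^2)}=e^{-\Omega(\lambda^6)}$ per lock. There are only polynomially many locks.

Assume these events, and fix $\tilde X$ as in the statement. Let
$$E=\{i:\|\tilde X_i-X_i\|_\infty>1/4\}$$
be the set of corrupted blocks. Then $|E|\le N/\lambda$. Since $\lambda^5\le\mu/(2J)$ for large $\lambda$, events (b) and (c) and the two properties of the weights give
$$L_{S,i}(\tilde X)\in\begin{cases}[0,\,1/J]&\text{if }S\notin G,\\ [1-1/J,\,1+1/J]&\text{if }S\in G,\ i\notin E,\\ [0,\,1+1/J]&\text{if }S\in G,\ i\in E.\end{cases}$$
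In particular, every factor $1-L_{S,i}$ has absolute value at most $1$.

Now consider the bracket in (2). If $S\notin G$, it lies in $[0,k/J]$. If $S\in G$ and $S\not\subset E$, it is within $1/J$ of $1$. If $S\in G$ and $S\subset E$, it is within $1$ of $1$, and by (a) there are fewer than $N$ such sets. Since $|G|-\theta=yu$,
$$|F_I(\tilde X)-yu|\le N+\frac kJ\binom Nk\le N+1 .$$
Finally, $u\ge M\ge N+3$ for large $\lambda$. ∎

### 4.4 Reduction to one hidden layer

Call a function on $\mathbb R^d$ a *ridge polynomial* if it has the form
$$\sum_\nu c_\nu\prod_l\varphi_{\nu l}(w_{\nu l}^\top x),$$
with $d^{O(1)}$ terms and $O(1)$ factors per term. Each $\varphi_{\nu l}:\mathbb R\to[0,1]$ must be continuous and piecewise linear with $O(1)$ pieces. The numbers $|c_\nu|$, $\|w_{\nu l}\|_1$ and the Lipschitz constants of the $\varphi_{\nu l}$ must be $d^{O(1)}$.

Expanding (2) shows that $x\mapsto F_I(Ux)$ is a ridge polynomial with at most $kk'$ factors per term.

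**Lemma 3.** *Given a ridge polynomial $F$, one can compute in polynomial time a two-layer network $f$ of polynomial size with $|f-F|\le1$ on $[-d,d]^d$.*

This is a Fourier argument in the style of Barron (1993), and we give it in Appendix A.

## 5 Two nearby inputs that both look robust

We now give a hidden set $\Delta$ of $\lambda$ blocks two keys each. The second key of a block opens every lock that the first one opens. It also opens the locks of about $3M$ extra edges inside $\Delta$, which is enough to carry the count across the threshold.

Formally, generate $(I,X^-,X^+)$ as follows.

1. Draw a uniform $\lambda$-subset $\Delta\subset[N]$. Draw $G^-\sim\mathcal H_k([N],q)$, and let $G^+=G^-\cup\mathcal H_k(\Delta,\rho)$.
2. For $i\notin\Delta$, draw one uniform key $X_i^-=X_i^+$. For $i\in\Delta$, draw two independent uniform keys $X_i^-$ and $X_i^+$.
3. Draw independent blank locks $A_{S,i}$. For $i\notin\Delta$, plant the common key once if $S\in G^-$. For $i\in\Delta$, plant $X_i^-$ if $S\in G^-$, and plant $X_i^+$ if $S\in G^+$.
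4. Draw $u$ uniformly from $\{M,\dots,2M\}$, and set $\theta=|G^-|+u$.

Every key has $\ell_1$ norm at most $\lambda^2$, so $\|X^+-X^-\|_1\le2\lambda^3$. Hence
$$\|UX^+-UX^-\|_\infty\le\frac{2\lambda^3}{\sqrt{d_0}}. \tag{3}$$

**Proposition 2.** *Under Conjecture 1, $(I,X^-)\approx\mathcal N_{-1}$ and $(I,X^+)\approx\mathcal N_{+1}$.*

The conjecture only promises advantage $o(1)$, so we cannot apply it to the locks one at a time. We instead derive all of them from a single hypergraph.

**Lemma 4.** *Let $J'=\binom{N-1}{k-1}$. Let $\mathcal B_0$ be an array of independent blank locks $B_{ij}$, for $i\in[\lambda]$ and $j\in[J']$. Obtain $\mathcal B_1$ by drawing independent uniform keys $Y_1,\dots,Y_\lambda$ and planting $Y_i$ in every $B_{ij}$. Under Conjecture 1, $\mathcal B_0\approx\mathcal B_1$.*

*Proof.* Take a hypergraph on $V$ from one of the two distributions in the conjecture, with the inner parameters. Send each edge to one of $J$ bins, uniformly and independently. Since $\lambda J'\le J$, we can use the first $\lambda J'$ bins as the array. Finally, for each $i$, apply an independent uniform permutation $\pi_i$ of $V$ to all the hypergraphs in row $i$.

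Suppose that a potential edge is present with probability $s$. Compare sending it to one random bin with placing it in each bin independently with probability $s/J$. Only the outcomes with exactly one bin are more likely under the first rule. The total variation distance is therefore
$$s\big(1-(1-s/J)^{J-1}\big)\le s^2 .$$
Summed over potential background edges, this is at most $\lambda^{5k'}q'^2=\lambda^{-3k'}$. Summed over potential planted edges, it is at most $\lambda^{k'}\rho'^2=\lambda^{2b'-k'}$. Both are $o(1)$. The background and planted parts share an edge with probability at most $\lambda^{k'}\rho'q'=o(1)$, so we may treat them as being split separately.

In the unplanted case, the output is thus within $o(1)$ of $\mathcal B_0$ in total variation. In the planted case, it is within $o(1)$ of an array of independent blank locks in which each lock of row $i$ receives a fresh sample from $\mathcal H_{k'}(\pi_i(Z),\rho'/J)$.

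The sets $\pi_i(Z)$ are independent uniform $\lambda$-subsets of $V$. Each contains two vertices with the same first coordinate with probability at most $\lambda^{-2}$. With probability at least $1-1/\lambda$ this happens for no $i$. Conditioned on that event, the sets are distributed as $Z(Y_1),\dots,Z(Y_\lambda)$. The output is therefore within $o(1)$ of $\mathcal B_1$. ∎

*Proof of Proposition 2.* Fix a sign $y$. We first remove the keys that are absent from $(I,X^y)$. Let $I^y$ be generated like $I$, except that the keys $X_i^{-y}$ with $i\in\Delta$ are never planted. We claim that
$$(I,X^y)\approx(I^y,X^y). \tag{4}$$

Given an array from Lemma 4, sample $\Delta$, $G^-$, $G^+$, $u$ and $X^y$. Index the array by the pairs $(S,i)$ with $i\in\Delta\cap S$, using one row for each $i$. For such a pair, start from the corresponding entry of the array if $S\in G^{-y}$, and from a fresh blank lock otherwise. Then plant $X_i^y$ if $S\in G^y$. Generate the remaining locks and $\theta$ as prescribed. This efficient procedure turns $\mathcal B_1$ into $(I,X^y)$ and $\mathcal B_0$ into $(I^y,X^y)$, which proves (4).

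If $S$ contains a block outside $\Delta$, then $S\in G^-$ exactly when $S\in G^+$. Hence the keys and locks in $(I^y,X^y)$ are generated from $G^y$ exactly as in steps 2 and 3 of $\mathcal N_y$. Given $G^y$, they are independent of $\Delta$, $G^{-y}$ and $u$.

For $y=-1$, the hypergraph $G^-$ and the threshold $\theta=|G^-|+u$ also have the required law. Thus $(I^-,X^-)\sim\mathcal N_{-1}$.

For $y=+1$, write $\theta=|G^+|-(h-u)$, where $h=|G^+\setminus G^-|$. The variable $h$ is binomial with mean $(1-q)\rho\binom\lambda k=(3+o(1))M$, so $\mathbb E|h-3M|=o(M)$. Given everything except $u$, the variable $h-u$ is uniform on $\{h-2M,\dots,h-M\}$. This law is within $|h-3M|/(M+1)$ of the uniform law on $\{M,\dots,2M\}$. At a cost of $o(1)$ in total variation, we may therefore replace $\theta$ by $|G^+|-u'$, with $u'$ a fresh copy of $u$.

The pair is now obtained by running steps 2–5 of $\mathcal N_{+1}$ on $G^+$. These steps are efficient. By Conjecture 1 with the outer parameters, $G^+\approx\mathcal H_k([N],q)$, so the pair is indistinguishable from $\mathcal N_{+1}$. ∎

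## 6 Bounding the certified accuracy

It remains to decide where the instance is stored. Storing it in the weights gives Theorem 1, and storing it in the input gives Theorem 2.

### 6.1 Instances in the weights: proof of Theorem 1

Take an integer $t\ge\max(3,4/\delta)$, and let $d=2d_0=2\lambda^{t+4}$. Then $d^\delta\ge\lambda^4$.

**The task.** Let $s=\lceil(C+1)\log_2d\rceil$ and $w=\lfloor d_0/s\rfloor$. For $\tau\in\{\pm1\}^s$, let $c_\tau\in\mathbb R^{d_0}$ consist of $w$ copies of $\tau$, padded with zeros. Independently for each $\tau$, draw a uniform label $y_\tau$ and then $(I_\tau,X_\tau)\sim\mathcal N_{y_\tau}$. Let $\mathcal D$ be uniform over the $2^s$ examples
$$\big((c_\tau,UX_\tau),\,y_\tau\big).$$
Let $f$ be the network that Lemma 3 produces from the ridge polynomial
$$F(c,x)=\sum_\tau\operatorname{clip}\Big(\frac{c_\tau^\top c}w-s+\frac32\Big)\,F_{I_\tau}(Ux).$$

**Robustness.** Since $2^s$ is polynomial in $\lambda$, Lemma 2 holds for all $\tau$ with probability $1-o(1)$. Perturb example $\tau$ by at most $d^{1/2-\delta}$ in $\ell_2$.

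Before the perturbation, $c_{\tau'}^\top c_\tau/w$ equals $s$ if $\tau'=\tau$, and is at most $s-2$ otherwise. The perturbation changes this quantity by at most $\sqrt{s/w}\,d^{1/2-\delta}=o(1)$. The clipped factor is therefore $1$ for $\tau$ and $0$ for every other index.

The squared norm of the perturbation is at most $2d_0/\lambda^8\le N/(16\lambda)$, and $U$ is orthogonal with $U^2$ equal to the identity. Lemma 2 gives $y_\tau F\ge2$ at the perturbed point, so $y_\tau f\ge1$ there.

**Certified accuracy.** Fix a defense with radius $r=d^{-1/2+\delta}$. The index of the test example occurs in the training set with probability at most $d^C/2^s\le1/d$. We condition on this not happening.

Define an efficient procedure $\Phi(I,X)$ as follows.

1. Draw a test index $\tau$, and draw training indices different from $\tau$.
2. Set $I_\tau=I$, and generate the labels, instances and keys of all other indices.
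3. Build $f$, and run the defense to obtain a certifier $\mathcal C$.
4. Output $\mathcal C(c_\tau,UX)$.

Steps 1–3 use neither $X$ nor the test label. Up to $o(1)$, the expected certified accuracy is
$$\frac12\sum_{y=\pm1}\ \Pr_{(I,X)\sim\mathcal N_y}[\Phi(I,X)=y]\ \overset{(i)}{\le}\ \frac12\sum_{y=\pm1}\Pr[\Phi(I,X^y)=y]+o(1)\ \overset{(ii)}{\le}\ \frac{1+\alpha}2+o(1).$$
Here (i) is Proposition 2. For (ii), use the same triple $(I,X^-,X^+)$ and the same randomness in steps 1–3 for both terms. The two runs then query the same certifier. By (3), their queries are at $\ell_\infty$ distance at most $2\sqrt2\,\lambda^3/\sqrt d\le r$, so (1) applies. ∎

### 6.2 Instances in the input: proof of Theorem 2

Take an integer $t\ge6K+4$, and let $\epsilon=\lambda^{-3}$.

**The task.** Encode an instance as a $0/1$ vector $\langle I\rangle$. It has one bit for each potential edge of each lock, followed by the $O(\log\lambda)$ binary digits of $\theta+2M\ge0$. To sample from $\mathcal D$, draw a uniform label $y$ and $(I,X)\sim\mathcal N_y$, and output
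$$\big((\langle I\rangle,UX),\,y\big).$$
The dimension is $d=\lambda^{\Theta(1)}$.

The score (2) is a polynomial of degree at most $k$ in the bits of $\langle I\rangle$. Replace each bit by $\operatorname{clip}(2z-\frac12)$, where $z$ is the corresponding input coordinate. The result is a single explicit ridge polynomial, with at most $k(k'+1)$ factors per term. Let $f$ be the network given by Lemma 3.

**Robustness.** A perturbation of size $\epsilon\le1/4$ leaves every clipped bit unchanged. On the last $d_0$ coordinates, its squared $\ell_2$ norm is at most $\epsilon^2d_0=N/\lambda^2\le N/(16\lambda)$. Lemma 2 now gives the first claim.

**Certified accuracy.** By (3), the inputs $x^\pm=(\langle I\rangle,UX^\pm)$ satisfy
$$\|x^+-x^-\|_\infty\le2\lambda^{3-(t+4)/2}\le\epsilon^K .$$
A polynomial-size certifier $\mathcal C$ is itself an admissible distinguisher in Proposition 2. Its certified accuracy is therefore within $o(1)$ of $\frac12\sum_y\Pr[\mathcal C(x^y)=y]$. By (1), this is at most $(1+\alpha)/2$. ∎

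## 7 Discussion

We showed that, under Conjecture 1, the worst-case price of certification jumps from $1$ for linear classifiers to $d^{1/2-o(1)}$ at one hidden layer. By Proposition 1, further layers cannot raise the exponent. When training for verifiability succeeds, it must therefore rely on more than the existence of a robust shallow network.

**Related work.** Exact verification of ReLU networks is NP-hard (Katz et al., 2017), and so is approximating their robust radius (Weng et al., 2018). Goldwasser et al. (2022) plant undetectable backdoors, including in shallow random-feature models, and deduce that the robustness of a given model can be infeasible to assess. Their use of indistinguishability is the closest in spirit to ours. These results concern the model that is handed to the verifier. To exclude every replacement model, we need *both* ends of a short segment to look robust.

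Other work studies particular families of certificates. Salman et al. (2019) identify a barrier for layerwise convex relaxations. Mirman et al. (2021) and Baader et al. (2023) prove limits on what such relaxations can express. Interval-certifiable networks are universal when their size is unrestricted (Baader et al., 2020), although constructing them is hard (Wang et al., 2022a). Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) establish a $\sqrt d$ barrier for randomized smoothing. Theorem 1 shows that reading the weights of a shallow network does not circumvent it.

**Computational barriers to robustness.** Bubeck et al. (2019) and Degwekar et al. (2019) give tasks on which robust classifiers are hard to learn or to evaluate. Garg et al. (2020) separate robustness to efficient attackers from robustness to unbounded ones. In our tasks the robust network is known, cheap to evaluate and secure against unbounded attackers. Only the certificate is out of reach.

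**Sources of the construction.** Using a planted subgraph as a secret key goes back to Juels and Peinado (2000). Hiding a lock's genuine entries among random ones is the idea of the fuzzy vault (Juels and Sudan, 2006). Letting any one of $k$ blocks recover an edge resembles replicated secret sharing. The gap between small dense sets and large sparse sets is the one that Chlamtáč et al. (2017) use for Minimum $k$-Union.

**Limitations.** Our results are conditional, and the tasks are synthetic. The width of the networks is a large polynomial whose degree grows as $\delta\to0$, so a better defense may exist for width $O(d)$. The distribution in Theorem 1 has polynomial support, and a defense with enough examples could memorize it. Theorem 2 has no such restriction, but its gap is a small power of the dimension. We do not know whether a fixed task with a robust two-layer network can force the full exponent $1/2$.

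## A Approximation by one hidden layer

We prove Lemma 3. Choose $B=d^{O(1)}$ that bounds every $|w_{\nu l}^\top x|$ on $[-d,d]^d$ and the Lipschitz constant of every $\varphi_{\nu l}$. Restrict each $\varphi_{\nu l}$ to $[-B,B]$, and extend it by reflection to a function of period $4B$. The extension is $B$-Lipschitz and takes values in $[0,1]$.

Replace each extension by its Fejér mean of order $R$. This is a trigonometric polynomial with values in $[0,1]$ and with at most $2R+1$ coefficients, each of modulus at most $1$. Its uniform error is $O(B^2\log R/R)$. All factors lie in $[0,1]$, so the error in a product is at most the sum of the errors in its factors. Some $R=d^{O(1)}$ therefore makes the total error in $F$ at most $1/3$.

A product of complex exponentials of linear forms is the exponential of a single linear form. Each term of $F$ has $O(1)$ factors, so expanding and taking real parts gives $d^{O(1)}$ terms
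$$c\cos(w^\top x+\vartheta),\qquad |c|,\ \|w\|_1\le d^{O(1)},\quad \vartheta\in[0,2\pi).$$
On $[-d,d]^d$, each argument ranges over an interval of polynomial length. Interpolate the cosine linearly on a grid of spacing $\kappa$ in that interval. The error is at most $\kappa$. The interpolant is a constant plus one ReLU per grid point, with coefficients of magnitude at most $2$. Some $\kappa=d^{-O(1)}$ makes the total additional error at most $1/3$.

The result is a two-layer network of polynomial width with polynomially bounded parameters. Rounding the parameters to sufficiently many, but still $O(\log d)$, bits changes its output on $[-d,d]^d$ by at most $1/3$. The Fourier coefficients of piecewise linear functions have closed forms, so the whole construction takes polynomial time. ∎
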